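# The Complexity of Solving and Approximating Surrogate and Composite Duals for Integer Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dokka, Letchford and Mansoor showed that, under three assumptions, the *surrogate* dual of an inequality-constrained integer linear program can be solved in pseudo-polynomial time. They conjectured that the *composite* dual is strongly $\mathcal{NP}$-hard. We prove that (a) two of their assumptions can be dropped, and the remaining one is necessary if the surrogated inequalities are arbitrary; (b) deciding whether the composite dual improves on the linear programming bound is $\Sigma_2^p$-complete for set packing with unit profits, which proves the conjecture; (c) for the 0-1 multidimensional knapsack problem, the surrogate dual has a fully polynomial approximation scheme, whereas the composite dual has a quasi-polynomial scheme and, under the Exponential Time Hypothesis, no polynomial one.

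**Keywords:** integer programming; surrogate relaxation; composite relaxation; polynomial hierarchy

## 1 Introduction

Exact algorithms for an *integer linear program* (ILP) depend on good bounds, and the bound from linear programming (LP) is often too weak. One remedy is *surrogate* relaxation, which replaces several inequalities by one non-negative combination of them. Another is *composite* relaxation, which also adds a Lagrangian penalty to the objective [12, 14]. The problems of choosing the best multipliers are the *surrogate dual* and the *composite dual*.

Dokka, Letchford & Mansoor [10] proved that the surrogate dual is solvable in pseudo-polynomial time under three assumptions. They conjectured that the composite dual is strongly $\mathcal{NP}$-hard, and left open whether its decision version, the Level Set Problem, belongs to $\mathcal{NP}$ or co-$\mathcal{NP}$. We strengthen their theorem and determine how much of it survives for the composite dual:

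- The surrogate dual reduces in polynomial time to the surrogate relaxed problem, with no feasibility or boundedness assumption. When the dual value is non-negative, the reduction also preserves approximation ratios. This yields a necessary and sufficient condition for pseudo-polynomial solvability when the surrogated inequalities are arbitrary.
- For set packing with unit profits, it is $\Sigma_2^p$-complete to decide whether the composite dual improves on the LP bound. For 0-1 programs, the composite Level Set Problem is $\Pi_2^p$-complete, even with all data in $\{0,\pm1\}$, or alternatively with only two relaxed constraints. So the conjecture holds, and the problem is in neither $\mathcal{NP}$ nor co-$\mathcal{NP}$ unless these classes coincide.
- For the 0-1 multidimensional knapsack problem, the surrogate dual has a fully polynomial approximation scheme (FPTAS). The composite dual has an FPTAS when the number of constraints is fixed, and a quasi-polynomial scheme in general. Under the Exponential Time Hypothesis (ETH), quasi-polynomial time is necessary.

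Section 2 reviews earlier work. Sections 3 to 5 treat the three items in turn, and Section 6 lists some open questions.

We write $\mathbf 1$ for an all-ones vector, $A_j$ for column $j$ of $A$, and $s^+$ for $\max\{s,0\}$. The *size* of a rational object is its binary encoding length, and $L$ is the size of the ILP. For a dual with optimal value $z\ge0$, an *$\alpha$-approximate solution* consists of multipliers and a number $\zeta\le\alpha z$ such that the bound given by the multipliers is at most $\zeta$. For the classes $\Sigma_2^p$ and $\Pi_2^p$, see [25].

## 2 Literature Review

We cover the two relaxations first, and then the standard facts used in the proofs.

### 2.1 Surrogate relaxation

Our ILPs have integral data and the form
$$\max\{c^Tx:\ Ax\le b,\ x\in\mathcal X\},\qquad \mathcal X=\{x\in\mathbb Z^n_+:\ Dx\le e\},\tag{1}$$
where $A$ has $m$ rows. Let $z_{LP}$ be the value of the LP relaxation, and put $g(x)=Ax-b$. A vector $\mu\in\mathbb R^m_+$ *cuts off* $x$ if $\mu^Tg(x)>0$. The surrogate relaxed problem and the surrogate dual are
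$$U(\mu)=\sup\{c^Tx:\ \mu^Tg(x)\le0,\ x\in\mathcal X\},\qquad z_S=\inf_{\mu\ge0}U(\mu),\tag{2}$$
with $\sup\emptyset=-\infty$. One always has $z_S\le z_{LP}$ [12, 14].

Boros [5] used the ellipsoid method to reduce the case $\mathcal X=\{0,1\}^n$ to a sequence of knapsack problems. Theorem 1 of [10] states that the surrogate dual can be solved in time polynomial in $L$ and $\|c\|_1$ under these assumptions:

- **(A1)** For $\theta\in\mathbb Z$ and $v\in\mathbb Q^n$, the problem $\min\{v^Tx: x\in\mathcal X,\ c^Tx\ge\theta\}$ can be solved in time polynomial in its size and $\|c\|_1$.
- **(A2)** The LP relaxation is feasible and bounded.
- **(A3)** A lower bound on the optimal profit, of polynomial size, can be computed in polynomial time.

A computational study appears in [11]. For Lagrangian relaxation, the dual and the relaxed problem are known to be polynomially equivalent [6].

### 2.2 Composite and multiple surrogate relaxation

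The composite relaxed problem and the composite dual are
$$U(\lambda,\mu)=\sup\{c^Tx-\lambda^Tg(x):\ \mu^Tg(x)\le0,\ x\in\mathcal X\},\qquad z_C=\inf_{\lambda,\mu\ge0}U(\lambda,\mu).\tag{3}$$
One can instead impose $K$ surrogate constraints in (2), each with its own multipliers [12]. We denote the best such bound by $z_K$. Karwan & Rardin [19] showed that both dual functions can have local optima that are not global. Müller *et al.* [23] gave a convergent algorithm for $z_K$.

By the *multidimensional knapsack problem* (MKP), we mean (1) with $\mathcal X=\{0,1\}^n$, $c\ge0$, $b>0$ and $0\le A_j\le b$ for all $j$. *Set packing* is the case in which $A$ is binary and $b=\mathbf 1$. Crama & Mazzola [7] showed that every MKP satisfies
$$\max_jc_j\le z_C\le z_{LP}\le2z_C.\tag{4}$$
(The first inequality holds because each item fits alone. For the last, the continuous version of the relaxed problem in (3) has value at least $z_{LP}$, and rounding down an optimal vertex loses at most $\max_j c_j$.)

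### 2.3 Standard facts

- **(F1)** The integer hull of a rational polyhedron equals $\operatorname{conv}V+\operatorname{cone}R$, where $V$ and $R$ are finite sets of integral vectors, each of size polynomial in that of the defining system [24, Theorem 17.1].
- **(F2)** An LP with $d$ variables, whose objective and constraints each have size at most $\varphi$, has an optimal solution of size polynomial in $d$ and $\varphi$, if it has one at all [24, Chapter 10].
- **(F3)** Suppose a polyhedron in $\mathbb R^d$ is defined by inequalities of size at most $\varphi$. Given $d$, $\varphi$ and a separation oracle, one can find a point in it, or prove it empty, in oracle-polynomial time [15, Theorem 6.4.1].
- **(F4)** Given a Boolean formula $\phi(y,z)$ with $y\in\{0,1\}^k$ and $k\ge1$, call $y$ *good* if $\phi(y,\cdot)$ is unsatisfiable, and *bad* otherwise. Deciding whether a good $y$ exists is $\Sigma_2^p$-complete [25].
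- **(F5)** There are a rational $\delta\in(0,1)$ and an integer $\Delta$ with the following property. Consider 3-CNF formulas with $N$ clauses, in which each variable occurs in at most $\Delta$ clauses. Under ETH, there is no $\kappa>0$ for which one can distinguish, in time $2^{O(N^{1-\kappa})}$, satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses. This combines Dinur's PCP theorem [9] with the sparsification lemma [17].

## 3 The Surrogate Dual

Let $Q=\{x\in\mathbb R^n: Ax\le b\}$. For $\theta\in\mathbb Z\cup\{-\infty\}$, define
$$\mathcal X_\theta=\{x\in\mathcal X: c^Tx>\theta\},\qquad \tilde\Lambda(\theta)=\{\mu\in\mathbb R^m_+:\ \mu^Tg(x)\ge1\ \ (x\in\mathcal X_\theta)\}.$$
The second set comes from [10]. As observed there, it is a polyhedron defined by inequalities of size polynomial in $L$ and the size of $\theta$. Indeed, if $\mathcal X_\theta\neq\emptyset$, then (F1) gives the description $\mu\ge0$, $\mu^Tg(v)\ge1$ for $v\in V$, and $\mu^TAr\ge0$ for $r\in R$.

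Our first lemma is the usual separation argument of surrogate duality.

**Lemma 1** *The following are equivalent: (i) $U(\mu)\le\theta$ for some $\mu\ge0$; (ii) $\operatorname{conv}(\mathcal X_\theta)\cap Q=\emptyset$; (iii) $\tilde\Lambda(\theta)\ne\emptyset$.*

**Proof.** Under (i), $\mu^Tg$ is positive on $\operatorname{conv}(\mathcal X_\theta)$ and non-positive on $Q$, which gives (ii). Under (ii), either $\mathcal X_\theta$ is empty and (iii) is trivial, or $g(\operatorname{conv}\mathcal X_\theta)$ is a non-empty polyhedron disjoint from the non-positive orthant. Disjoint polyhedra can be strongly separated, and scaling the separating vector gives (iii). Clearly (iii) implies (i). □

The next lemma takes the place of (A2) and (A3). It does not require the ILP to be feasible.

**Lemma 2** *One can compute in polynomial time a positive integer $B$ with this property: if $\operatorname{conv}(\mathcal X)\cap Q\ne\emptyset$, then either $-B<z_S\le B$ or $z_S=+\infty$.*

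**Proof.** Apply (F1) to $\mathcal X$. The system
$$\sum_{v\in V}\alpha_v=1,\qquad A\Big(\sum_{v\in V}\alpha_vv+\sum_{r\in R}\beta_rr\Big)\le b,\qquad \alpha,\beta\ge0$$
is feasible. A basic solution has at most $m+1$ non-zero entries, each of polynomial size. Let $\bar x=\sum\alpha_vv+\sum\beta_rr$, and let $t\ge\sum\beta_r$ be a positive integer of polynomial size. Then $\bar x\in Q$ is a convex combination of points $v$ and $v+tr$, which lie in $\mathcal X$ and have polynomial size. Their profits exceed $-B$ if $B=2^{q(L)}$ for a suitable polynomial $q$. Lemma 1 gives $z_S>-B$.

By (F2), we can also choose $q$ so that $z_{LP}\le B$ whenever $z_{LP}$ is finite. In that case $z_S\le B$. Otherwise, there is an integral $r\ge0$ with $Dr\le0$, $Ar\le0$ and $c^Tr>0$. Adding a large multiple of $r$ to each point of the convex combination shows that $\operatorname{conv}(\mathcal X_\theta)$ meets $Q$ for every $\theta$. Hence $z_S=+\infty$. □

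For $\alpha\ge1$, an *$\alpha$-oracle* takes $\mu\in\mathbb Q^m_+$ and $\theta\in\mathbb Z$, where $\theta\ge0$ if $\alpha>1$. It either returns a point of $\mathcal X_\theta$ that $\mu$ does not cut off, or correctly reports that $U(\mu)\le\alpha\theta$.

**Theorem 1** *Suppose that a class of ILPs of the form (1) has an $\alpha$-oracle whose running time is polynomial in $L$, the sizes of $\mu$ and $\theta$, and some parameter $w$.*

*(a) If $\alpha=1$, one can compute $z_S\in\mathbb Z\cup\{\pm\infty\}$, and a vector $\mu$ attaining it, in time polynomial in $L$ and $w$.*

*(b) If $\alpha>1$ and $z_S\ge0$, one can compute an $\alpha$-approximate solution of the surrogate dual in time polynomial in $L$ and $w$.*

**Proof.** To *test* a value $\theta$, run the algorithm of (F3) on $\tilde\Lambda(\theta)$. If a query point $\mu$ has a negative entry, return the violated sign constraint. Otherwise call the oracle. If it gives a point $x$, return the violated inequality $\mu^Tg(x)\ge1$. If it reports that $U(\mu)\le\alpha\theta$, stop.

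Every answer given before stopping is a correct separation answer, so the time bound of (F3) applies. By Lemma 1, the test either *succeeds*, by finding $\mu$ with $U(\mu)\le\alpha\theta$, or proves that $U(\mu)>\theta$ for all $\mu$.

When $\alpha=1$, we can also test $\theta=-\infty$. Indeed, by (F1), a feasible relaxed problem has a solution of size polynomial in $L$ and the size of $\mu$. We may therefore call the oracle with a sufficiently negative integer of polynomial size. If this test succeeds, then $U(\mu)=z_S=-\infty$ and we are done. If not, $\operatorname{conv}(\mathcal X)$ meets $Q$. The same is true in case (b), since $z_S\ge0$.

Now test $B$. If the test fails, then $z_S=+\infty$ by Lemma 2, and every $\mu$ is optimal. Otherwise bisect, starting from $[-B,B]$ in case (a) and $[-1,B]$ in case (b). Throughout, $z_S$ exceeds the left endpoint, and the test has succeeded at the right endpoint. After $O(\log B)$ tests, we have an integer $\theta\le z_S$ and a vector $\mu$ with $U(\mu)\le\alpha\theta$. □

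The use of the ellipsoid method here follows [5, 10], and approximate separation goes back to [18]. Theorem 1 lets us replace the sufficient conditions of [10] by a characterisation.

**Corollary 1** *Let $\mathcal F$ be a family of pairs $(\mathcal X,c)$. The surrogate dual can be solved in time polynomial in $L$ and $\|c\|_1$, for all $(\mathcal X,c)\in\mathcal F$ and all $(A,b)$, if and only if (A1) holds for $\mathcal F$.*

**Proof.** Under (A1), minimising $\mu^TAx$ over $\mathcal X_\theta$ gives a 1-oracle with $w=\|c\|_1$. (If this minimum is $-\infty$, find a point of $\mathcal X_\theta$ by taking $v=0$, and move along an improving integral ray found by LP.)

Conversely, scale $v$ to be integral, and surrogate the single constraint $v^Tx\le\beta$. Then $z_S\ge\theta$ exactly when some $x\in\mathcal X$ has $c^Tx\ge\theta$ and $v^Tx\le\beta$. By (F1), polynomially many bisection steps on $\beta$ find the value of the problem in (A1), or show it to be infeasible or unbounded.

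To recover a minimiser, take an integer $M$ of polynomial size that exceeds every coordinate of every vertex of $\operatorname{conv}(\mathcal X_{\theta-1})$. Repeat the search with objective $M^nv+(M^{n-1},\dots,M,1)^T$. As $x\ge0$, the problem remains bounded. An optimal vertex is also optimal for $v$, and its coordinates are the base-$M$ digits of the new optimal value modulo $M^n$. □

For binary problems, we can also remove the dependence on $\|c\|_1$ at the price of a small error.

**Corollary 2** *If $\mathcal X=\{0,1\}^n$, $c\ge0$ and the LP relaxation is feasible, then the surrogate dual has an FPTAS.*

**Proof.** Lemma 1 gives $z_S\ge0$. In the relaxed problem, we may fix $x_j=1$ whenever $\mu^TA_j\le0$. What remains is infeasible or is a 0-1 knapsack problem. The FPTAS of [16] thus gives a $(1+\varepsilon)$-oracle with $w=1/\varepsilon$. □

Here $m$ is part of the input, and the entries of $A$ may have any signs.

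## 4 The Composite Dual

We now show that Theorem 1 does not extend to the composite dual, unless the polynomial hierarchy collapses. The decision problem of [10] takes the following form.

**The Composite Level Set Problem (CLSP):** *Given an ILP (1) and $\theta\in\mathbb Z$, is the set $\{(\lambda,\mu)\ge0: U(\lambda,\mu)\le\theta\}$ empty?*

**Lemma 3** *Suppose that $\mathcal X$ is finite, and let $\theta\in\mathbb Z$. There is a pair $(\lambda,\mu)\ge0$, with $\mu$ integral and with size polynomial in $L$ and the size of $\theta$, such that $U(\lambda,\mu)\le\max\{z_C,\theta\}$. Also, $z_K$ is attained by integral vectors of polynomial size.*

**Proof.** Only finitely many subsets of $\mathcal X$ can be cut off, so $z_C=\inf_\lambda U(\lambda,\bar\mu)$ for some $\bar\mu$. Consider the system $\mu\ge0$, $\mu^Tg(x)\ge1$, where $x$ ranges over the points cut off by $\bar\mu$. A multiple of $\bar\mu$ satisfies it. By (F2) and scaling, it has an integral solution $\mu$ of polynomial size, and $\mu$ is at least as good as $\bar\mu$. The same replacement works for each of the $K$ vectors defining $z_K$.

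With $\mu$ fixed, minimising $\max\{U(\lambda,\mu),\theta\}$ is an LP with $m+1$ variables and constraints of polynomial size. Apply (F2) again. □

For finite $\mathcal X$, we can therefore guess the multipliers and check their bound for all $x\in\mathcal X$. This proves the membership claims in Theorems 2 to 4, and leaves only hardness.

The reductions exploit the fact that two multiplier vectors can enforce an equation together.

**Example 1:** Maximise $x_1$ over $\{0,1\}^2$ subject to $2x_2-x_1\le0$ and $x_1-2x_2\le0$. Since $g(1,0)=-g(1,1)$, no $\mu$ cuts off both of these points, and $z_S=1$. However, $\mu=(1,0)$ cuts off $(0,1)$ and $(1,1)$, while $\lambda=(0,1)$ lowers the profit of $(1,0)$ to zero. So $z_C=0$. □

To use this, we encode circuits by set partitioning equations of a special kind. A Boolean circuit *describes* $Z\subseteq\{0,1\}^d$ if $\xi\in Z$ exactly when the circuit accepts $(\xi,z)$ for some $z$.

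**Lemma 4** *Given a circuit describing $Z\subseteq\{0,1\}^d$, one can construct in polynomial time a binary matrix $E$ with $n$ columns, and a vector $\pi>0$, such that:*

*(i) $Z$ is the projection of $\{x\in\mathbb Z^n_+: Ex=\mathbf 1\}$ onto the first $d$ coordinates;*

*(ii) $\pi^TE=\mathbf 1^T$, and $T=\pi^T\mathbf 1$ is an integer with $2\le T\le n$.*

**Proof.** Introducing one variable per gate [26] gives a CNF formula, with at most three variables per clause, whose satisfying assignments project onto $Z$. Create a column $x_{v,t}$ for each variable $v$ and each $t\in\{0,1\}$. Create a column $x_{C,\sigma}$ for each clause $C$ and each assignment $\sigma$ to its variables that satisfies it. The equations are
$$x_{v,0}+x_{v,1}=1,\qquad \sum_\sigma x_{C,\sigma}=1,\qquad x_{v,1-t}+\sum_{\sigma:\,\sigma(v)=t}x_{C,\sigma}=1,$$
the last for each clause $C$, each variable $v$ of $C$, and each $t$. The first two families select a value for each variable and an assignment for each clause. The third says that these selections agree. Placing the columns $x_{\xi_i,1}$ first gives (i).

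Let $\deg v$ be the number of clauses containing $v$, and let $1/s$ be the number of clauses plus four. Give the three families the positive weights $1-s\deg v$, $1-s|C|$ and $s$, respectively. Each column then has total weight 1. The weights sum to the number of variables plus the number of clauses, which gives (ii). □

By (ii), each column of $E$ contains both a one and a zero. We aggregate the equations in the classical way [13], by setting
$$\omega=\big(1,\,n+1,\,(n+1)^2,\dots\big)^T,\qquad h(x)=\omega^T(Ex-\mathbf 1).$$
No non-zero integral vector with entries in $[-n,n]$ is orthogonal to $\omega$. Hence, for $x\in\mathbb Z^n_+$ with $\mathbf 1^Tx\le n$, we have $h(x)=0$ if and only if $Ex=\mathbf 1$.

Next, we force the multipliers to choose a truth assignment. A vector $\nu\ge0$ *covers* $p$ if $\nu^Tp>0$. A *$K$-cover* of a set $G$ is a list of $K$ non-negative vectors such that each member of $G$ is covered by one of them. The next lemma is related to the $\mathcal{NP}$-hardness of separating explicitly listed points with two hyperplanes [4, 22].

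**Lemma 5** *Fix $K\ge2$. To each formula $\phi$ in (F4), one can associate a set $G\subseteq\{0,\pm1\}^d$ such that:*

*(i) $G$ has an integral $K$-cover if a good $y$ exists, and has no $K$-cover otherwise;*

*(ii) $G$ contains two vectors whose sum is non-positive;*

*(iii) a circuit describing $\{(\xi,\xi')\in\{0,1\}^{2d}:\xi+\xi'-\mathbf 1\in G\}$ can be built in polynomial time.*

**Proof.** First let $K=2$ and $d=3k+1$. Name the unit vectors $u_i^0,u_i^1,v_i$ ($i=1,\dots,k$) and $w$. Define
$$q_i^t=u_i^t-u_i^{1-t}-v_i,\qquad p(y)=-w-\sum_iq_i^{y_i},\qquad a=w-\sum_i(u_i^0+u_i^1+v_i).$$
Let $G$ consist of $a$, all the $q_i^t$, and $p(y)$ for every bad $y$. A satisfying $z$ certifies that $y$ is bad, so (iii) holds. Since $q_i^0+q_i^1\le0$, so does (ii).

Suppose that $\nu^1,\nu^2$ is a cover, numbered so that $\nu^2$ covers $a$. As $\nu^2$ cannot cover both $q_i^0$ and $q_i^1$, there is a $y$ such that $\nu^1$ covers every $q_i^{y_i}$. Then $\nu^1$ does not cover $p(y)$. Neither does $\nu^2$, because $a+p(y)\le0$. Hence $y$ is good.

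Conversely, let $y$ be good, and set
$$\nu^1=\sum_i\big((k+1)u_i^{y_i}+kv_i\big),\qquad \nu^2=(k+1)w+\sum_iu_i^{1-y_i}.$$
Then $\nu^2$ covers $a$ and each $q_i^{1-y_i}$. The inner product of $\nu^1$ with $q_i^{y_i}$ is $1$, and with $q_i^{1-y_i}$ it is $-(2k+1)$. For $y'\ne y$, its inner product with $p(y')$ is therefore at least $(2k+1)-(k-1)>0$. This proves (i).

To pass from $K$ to $K+1$, replace $G$ by $\{(p,-1):p\in G\}\cup\{(-\mathbf 1,1)\}$. A vector covering $(-\mathbf 1,1)$ covers no other member, so a $(K+1)$-cover of the new set gives a $K$-cover of $G$. In the other direction, append a zero to each vector of a $K$-cover and add the last unit vector. Properties (ii) and (iii) are preserved. □

Apply Lemma 4 to the circuit in Lemma 5. Let $F$ be the binary matrix with $(Fx)_i=x_i+x_{d+i}$ for $i=1,\dots,d$. Then
$$G=\{Fx-\mathbf 1:\ x\in\mathbb Z^n_+,\ Ex=\mathbf 1\}.\tag{5}$$

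**Theorem 2** *For set packing with $c=\mathbf 1$, it is $\Sigma_2^p$-complete to decide whether $z_C<z_{LP}$. The same holds for deciding whether $z_K<z_{LP}$, for each fixed $K\ge2$. Both problems remain hard when $z_S=z_{LP}$, and when $\mathcal X=\{0,1\}^n$ is replaced by $\mathbb Z^n_+$.*

**Proof.** For the composite dual, take $K=2$. Consider
$$\max\{\mathbf 1^Tx:\ Ex\le\mathbf 1,\ Fx\le\mathbf 1,\ x\in\mathcal X\}.$$
The vector $\pi$ shows that $z_{LP}\le T$, and that every solution of $Ex=\mathbf 1$ has profit $T$. By (5) and Lemma 5(ii), there are two such solutions that no single $\mu$ can both cut off. Thus $z_S=z_{LP}=T$.

Suppose that $U(\lambda,\mu)<T$. Every $x\in\mathcal X$ with $Ex=\mathbf 1$ must then satisfy $\mu^Tg(x)>0$ or $\lambda^Tg(x)>0$. By (5), the restrictions of $\mu$ and $\lambda$ to the rows of $F$ form a 2-cover of $G$. Likewise, $z_K<T$ gives a $K$-cover. In either case, a good $y$ exists.

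Now suppose that a good $y$ exists, and let $\nu^1,\dots,\nu^K$ be a cover. Define
$$\mu^1=(\pi+\varepsilon\omega,\ \varepsilon^2\nu^1),\qquad \mu^2=(\pi-\varepsilon\omega,\ \varepsilon^2\nu^2),\qquad \mu^j=(0,\nu^j)\quad(j\ge3).$$
These vectors are non-negative for small $\varepsilon>0$. As $\varepsilon\to0$, the surrogate constraint of $\mu^1$ tends coefficientwise to $\mathbf 1^Tx\le T$. For small $\varepsilon$, it therefore cuts off every $x\ge0$ with $\mathbf 1^Tx\ge T+1$.

At each of the finitely many points of $\mathcal X$ with profit $T$, we have
$$(\mu^1)^Tg(x)=\varepsilon h(x)+\varepsilon^2(\nu^1)^T(Fx-\mathbf 1),$$
$$(\mu^2)^Tg(x)=-\varepsilon h(x)+\varepsilon^2(\nu^2)^T(Fx-\mathbf 1).$$
If $h(x)\ne0$, one of these is positive for small $\varepsilon$. If $h(x)=0$, then $Fx-\mathbf 1\in G$, so some $\mu^j$ cuts off $x$. Hence $z_K<T$.

For the composite dual, fix such an $\varepsilon$, and take $\mu=\mu^1$ and $\lambda=\eta\mu^2$ with $\eta>0$. Each point of profit $T$ that $\mu$ does not cut off receives a positive penalty. The finitely many points of profit at most $T-1$ stay below $T$ if $\eta$ is small. So $U(\lambda,\mu)<T$. □

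All data in Theorem 2 are binary, so the conjecture of [10] follows. Allowing entries equal to $-1$ also rules out approximation.

**Theorem 3** *The CLSP is $\Pi_2^p$-complete for $\mathcal X=\{0,1\}^n$. It remains hard when $A$ has entries in $\{0,\pm1\}$, $b=0$, $c$ is a unit vector, $\theta=0$, and $z_C$ is known to be 0 or 1.*

**Proof.** Take $K=2$, add a binary variable $x_0$, and maximise $x_0$ subject to
$$Ex-x_0\mathbf 1\le0,\qquad x_0\mathbf 1-Ex\le0,\qquad Fx-x_0\mathbf 1\le0.$$
The origin is feasible, so $0\le z_C\le U(0,0)=1$. If $z_C<1$, the points with $x_0=1$ and $Ex=\mathbf 1$ yield a 2-cover of $G$, as in the previous proof.

Conversely, let $\nu^1,\nu^2$ be an integral cover. For large $M$, put $\mu=(M\omega,0,\nu^1)$ and $\lambda=(0,M\omega,\nu^2)$. Consider the integer $\omega^T(Ex-x_0\mathbf 1)$ at a binary point. If it is positive, the point is cut off. If it is negative, the penalised profit is negative.

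If it is zero, then $Ex=x_0\mathbf 1$. When $x_0=0$, the point is the origin and has penalised profit 0. When $x_0=1$, we have $Fx-\mathbf 1\in G$, so the point is cut off or receives a penalty of at least 1. Therefore $U(\lambda,\mu)=0$.

The level set is thus empty exactly when no good $y$ exists. □

These instances satisfy (A1)–(A3) with $\|c\|_1=1$, so their surrogate dual is solvable in polynomial time. Their composite dual cannot be approximated within any factor in pseudo-polynomial time, even with an $\mathcal{NP}$ oracle, unless the polynomial hierarchy collapses.

We finish with the case of few constraints. When $m=1$, the composite dual is exact, and the CLSP is in $\mathcal{NP}$. One more constraint is enough to reach the second level.

**Theorem 4** *The CLSP is $\Pi_2^p$-complete for the MKP with $m=2$ and data encoded in binary.*

**Proof.** Identify the vectors $y$ in (F4) with the integers $1,\dots,Y$, where $Y=2^k$. Let $H\subset\mathbb Z^3$ consist of the two triples
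$$(y,\,-1,\,y^2+1),\qquad(-y-1,\,1,\,-y^2)\tag{6}$$
for each bad $y$, together with
$$(-1,1,1),\quad(0,-1,0),\quad\big(Y+1,\,-1,\,(Y+1)^2+1\big),\quad(-1,0,-Y).\tag{7}$$
Say that $(\lambda,\mu)$ *handles* a triple $(\gamma,f)\in\mathbb Z^2\times\mathbb Z$ if $\mu^T\gamma>0$ or $f\le\lambda^T\gamma$.

Suppose that $y^*$ is good, and take $\mu=(1,y^*+\frac12)$ and $\lambda=(y^*,0)$. For $y<y^*$, the second triple in (6) has $\mu^T\gamma>0$, and the first has $y^2+1\le y^*y$. For $y>y^*$, the first has $\mu^T\gamma>0$, and the second has $-y^2\le-y^*(y+1)$. In (7), the first and third triples have $\mu^T\gamma>0$, and the others have $f\le\lambda^T\gamma$. So this pair handles all of $H$.

Suppose instead that every $y$ is bad. Given $\mu\ge0$, let $t=\mu_2/\mu_1$, with $t=\infty$ if $\mu_1=0$. In each of the following cases, both triples named have $\mu^T\gamma\le0$:

- If $t\le1$, take the first two triples in (7). Their sum is $(-1,0,1)$.
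- If $y\le t\le y+1$ with $y\in\{1,\dots,Y\}$, take the triples (6). Their sum is $(-1,0,1)$.
- If $t\ge Y+1$, take the last two triples in (7). With weights $1$ and $Y+1$, their sum is $(0,-1,Y+2)$.

Each sum violates $f\le\lambda^T\gamma$ for every $\lambda\ge0$. So no pair handles all of $H$.

Now encode the triples in binary, with an offset for the signs, and apply Lemma 4. We obtain a matrix $E$ and integral affine functions $\gamma_1,\gamma_2,f$ that map the binary solutions of $Ex=\mathbf 1$ onto $H$. Let $S$ be the sum of the absolute values of their coefficients and constants, and put $M=(Y+1)S+1$. Define $A,b,c,\theta$ by
$$g_i(x)=\gamma_i(x)+Mh(x)\quad(i=1,2),\qquad c^Tx-\theta=f(x)+(Y+1)Mh(x).$$
Every column of $E$ satisfies $1\le\omega^TE_j\le\omega^T\mathbf 1-1$, and $M>S$. Hence this is an MKP.

If $U(\lambda,\mu)\le\theta$, the points with $h(x)=0$ show that $(\lambda,\mu)$ handles $H$, so a good $y$ exists. Conversely, take the pair defined above from a good $y^*$. It cuts off every point with $h(x)\ge1$. At points with $h(x)\le-1$,
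$$c^Tx-\lambda^Tg(x)-\theta=f(x)-y^*\gamma_1(x)+(Y+1-y^*)Mh(x)\le YS-M<0.$$
The remaining points correspond to $H$, which the pair handles. Thus $U(\lambda,\mu)\le\theta$. □

## 5 Approximating the Composite Dual

Theorem 3 shows that an approximation algorithm for the composite dual needs some restriction on the ILP. We give one for the MKP, although Theorems 2 and 4 both apply to that problem. The sampling step below is due to Althöfer [2] and Lipton *et al.* [20], who used it for games.

**Theorem 5** *For the MKP and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution of the composite dual can be computed*

*(a) in time polynomial in $L$ and $1/\varepsilon$, for each fixed $m$;*

*(b) in time $L^{O(\varepsilon^{-4}\log L)}$, for arbitrary $m$.*

**Proof.** The case $c=0$ is trivial. Otherwise, let $(\lambda^*,\mu^*)$ be an optimal pair given by Lemma 3 with $\theta=0$. Rescale the data so that $b=\mathbf 1$ and $z_{LP}=1$, and rescale the multipliers to match. They still have polynomial size, and the numbers $(\mu^*)^Tg(x)$ are still integers.

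By (4), we have $\frac12\le z_C\le1$ and $c\le\mathbf 1$. The point $x=0$ shows that $\|\lambda^*\|_1\le1$. It suffices to achieve an additive error $O(\varepsilon)$, and we may assume that $1/\varepsilon$ is an integer, at least 6.

(a) Round each entry of $\lambda^*$ up to a multiple of $\varepsilon/m$. Since $g(x)\ge-\mathbf 1$, this increases the bound by at most $\varepsilon$. We try all $(m/\varepsilon+1)^m$ candidates $\lambda$ for the rounded vector. As $A\ge0$, the value $U(\lambda,\mu)$ equals $\lambda^T\mathbf 1$ plus the surrogate bound for the profits $(c_j-\lambda^TA_j)^+$. Corollary 2 minimises this over $\mu$ to within a factor $1+\varepsilon$.

(b) We guess the penalised profits approximately, and then find both multiplier vectors by LP.

Let $r_j^*=c_j-(\lambda^*)^TA_j$ and $k=\lceil\varepsilon^{-4}\ln(2n)\rceil$. Draw $k$ independent vectors, each equal to the $i$th unit vector with probability $\lambda_i^*$, and to zero with the remaining probability. Let $\hat\lambda$ be their average. By Hoeffding's inequality, the probability that $|(\hat\lambda-\lambda^*)^TA_j|>\varepsilon^2$ for some $j$ is at most $2n\exp(-2k\varepsilon^4)<1$.

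We enumerate the at most $(m+1)^k$ possible averages. For each, let $r_j$ be $c_j-\hat\lambda^TA_j+\varepsilon^2$, rounded up to a multiple of $\varepsilon^2$. We always have $r_j\le2$, and at least one guess satisfies
$$r_j^*\le r_j\le r_j^*+3\varepsilon^2\qquad(j=1,\dots,n).\tag{8}$$

Call item $j$ *large* if $r_j>\varepsilon$, and *small* otherwise. For a set $S$ of items, write $r(S)=\sum_{j\in S}r_j$, define $r^*(S)$ likewise, and let $g(S)$ be the value of $g$ at the incidence vector of $S$. On sets of fewer than $2/\varepsilon$ large items, $r(S)$ takes $O(\varepsilon^{-3})$ values $\ell$. For each value, we guess a number
$$\tau_\ell\in\{0\}\cup\{(1+\varepsilon)^i:\ i\in\mathbb Z,\ |i|\le q(L)/\varepsilon\},$$
where $q$ is a sufficiently large polynomial. We then minimise $\zeta$ over $\lambda,\mu\ge0$, subject to
$$c_j-\lambda^TA_j\le r_j\qquad(j\text{ large}),\tag{9}$$
$$\mu^Tg(S)\ge1\qquad(|S|=2/\varepsilon),\tag{10}$$
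$$\lambda^T\mathbf 1+r(S)-\tau_{r(S)}\,\mu^Tg(S)+\sum_{j\text{ small}}\big(c_j-(\lambda+\tau_{r(S)}\mu)^TA_j\big)^+\le\zeta\qquad(|S|<2/\varepsilon),\tag{11}$$
where $S$ ranges over sets of large items. With auxiliary variables for the positive parts, this is an LP of size $L^{O(1/\varepsilon)}$. We return the best solution over all guesses. There are $(m+1)^k(L/\varepsilon)^{O(\varepsilon^{-3})}$ guesses, which gives the stated running time.

We first show that every feasible solution has $U(\lambda,\mu)\le\zeta$. Let $x$ be a point that $\mu$ does not cut off, and let $S$ be its set of large items. By (10) and $A\ge0$, we have $|S|<2/\varepsilon$. Add the non-negative quantity $-\tau_{r(S)}\mu^Tg(x)$ to the penalised profit of $x$. By (9), the result is at most the left side of (11).

Next, assume (8). We show that $(\lambda^*,\mu^*)$ is feasible with $\zeta=z_C+9\varepsilon$, for suitable $\tau_\ell$. Constraint (9) holds by (8). Each large item has $r_j^*>\varepsilon-3\varepsilon^2\ge\varepsilon/2$. A set of $2/\varepsilon$ large items therefore has penalised profit above 1, and must be cut off by $\mu^*$. Integrality gives (10).

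Fix $\ell$. Among the sets in (11) with $r(S)=\ell$, it is enough to check one that maximises $\rho=-(\mu^*)^Tg(S)$. Put
$$\Phi(\tau)=\tau\rho+\sum_{j\text{ small}}\big(r_j^*-\tau(\mu^*)^TA_j\big)^+.$$
The left side of (11) is $\|\lambda^*\|_1+r(S)+\Phi(\tau_\ell)$. If $\rho<0$, then $\rho\le-1$, and any $\tau_\ell\ge3n+1$ makes it non-positive.

Suppose that $\rho\ge0$. By LP duality, $\min_{\tau\ge0}\Phi(\tau)$ is the value of the continuous knapsack problem on the small items, with profits $r_j^*$, weights $(\mu^*)^TA_j$ and capacity $\rho$. The minimum is attained at some $\tau^*$ that is zero or a breakpoint of $\Phi$, and so has size polynomial in $L$. Rounding down an optimal vertex gives a set $J$ of small items such that $r^*(J)\ge\Phi(\tau^*)-\varepsilon$ and $\mu^*$ does not cut off $S\cup J$. Hence
$$\|\lambda^*\|_1+r^*(S)+\Phi(\tau^*)\le z_C+\varepsilon.$$
All terms on the left are non-negative, so $\tau^*\rho\le2$. Rounding $\tau^*$ up to an allowed value thus increases $\Phi$ by at most $2\varepsilon$. Finally, (8) gives $r(S)\le r^*(S)+6\varepsilon$. So (11) holds with $\zeta=z_C+9\varepsilon$. □

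By comparison, the MKP itself has no FPTAS even for $m=2$, unless $\mathcal P=\mathcal{NP}$ [21].

Our last result shows that the exponent $\log L$ in part (b) is essentially optimal. The proof uses the "birthday" technique of [1], in the block form of [3]. The use of all subsets of blocks to force a nearly uniform distribution comes from lower bounds for bimatrix games (see [2, 8]). What we add is a way to make $\lambda$ and $\mu$ act as the two provers.

**Theorem 6** *Assume ETH. There is a constant $\varepsilon_0>0$ such that, for every $\kappa\in(0,1]$, no algorithm with running time $L^{O((\log L)^{1-\kappa})}$ finds a $(1+\varepsilon_0)$-approximate solution of the composite dual of the MKP.*

**Proof.** Take a formula as in (F5), and let $t=\lceil\sqrt N\rceil$. Split its variables into $t$ *blocks*, each of size at most $3t$. Each block meets at most $3t\Delta$ clauses. Greedy colouring therefore splits the clauses into at most $9t\Delta$ *classes*, so that no two clauses of a class meet the same block. A class has at most $t$ clauses, and they share no variables. Let $\Omega_i$ be the set of assignments to the variables of class $i$ that satisfy its clauses. Then $1\le|\Omega_i|\le8^t$.

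Set $\gamma=\delta/(100\Delta)$ and $\eta=\gamma/8^t$. We build a matrix with

- a *block row* $(j,\beta)$ for each assignment $\beta$ to block $j$, a *class row* $(i,\sigma)$ for each $\sigma\in\Omega_i$, and one extra row;
- a column $p_{i',\sigma'}$ for each $\sigma'\in\Omega_{i'}$, a column $p_W$ for each $W\subseteq\{1,\dots,t\}$, and one extra column $a$.

Its entries, all in $[-2,2]$, are as follows. Here $[\cdot]$ is 1 if the enclosed statement holds, and 0 otherwise.

| | $p_{i',\sigma'}$ | $p_W$ | $a$ |
|---|---|---|---|
| $(j,\beta)$ | $\gamma-[\beta\text{ conflicts with }\sigma']$ | $\gamma+[j\in W]-\lvert W\rvert/t$ | $-2$ |
| $(i,\sigma)$ | $\eta\,[i=i']\,\big(1-\lvert\Omega_i\rvert\,[\sigma=\sigma']\big)$ | $0$ | $0$ |
| extra | $-\eta$ | $-\eta$ | $\eta$ |

The MKP has capacity 14 in every row. Each column $p$ gives an item with weight vector $7\cdot\mathbf 1+p$ and profit 15. There is also a special item with weight vector $7\cdot\mathbf 1$ and profit 30. Clearing denominators does not change $z_C$. The *pair* consisting of the special item and item $p$ has profit 45 and $g=p$.

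Suppose that the formula has a satisfying assignment, with restrictions $\beta_j$ to the blocks and $\sigma_i$ to the classes. Let $\lambda$ be $1/t$ on the rows $(j,\beta_j)$. Let $\mu$ be 2 on the rows $(i,\sigma_i)$ and 1 on the extra row. All other multipliers are zero. Then $\mu^Tp=\eta>0$ for $p=a$ and for each $p_{i,\sigma}$ with $\sigma\ne\sigma_i$. Every remaining column has $\lambda^Tp=\gamma$. So each pair is cut off or has penalised profit $45-\gamma$. Sets of three or more items have $g\ge\mathbf 1$ and are cut off. All other sets have penalised profit at most $30+14$. Hence $z_C\le45-\gamma$.

Now suppose that every assignment violates at least $\delta N$ clauses. Fix $\lambda,\mu\ge0$, and let $\bar\lambda$ agree with $\lambda$ on the block rows and be zero elsewhere. We claim that some column $p$ has $\mu^Tp\le0$ and $\bar\lambda^Tp\le0$.

If $\mu^Ta\le0$, take $p=a$. Otherwise, the inequalities
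$$a+p_W\le0,\qquad a+\frac1{|\Omega_i|}\sum_{\sigma\in\Omega_i}p_{i,\sigma}\le0$$
show that $\mu^Tp_W<0$ for all $W$, and that each class $i$ has some $\sigma_i$ with $\mu^Tp_{i,\sigma_i}<0$. Assume, for a contradiction, that $\bar\lambda^Tp>0$ for all of these columns.

Normalise $\bar\lambda$ to a probability distribution on the block rows. Let $P_j$ be the total probability of block $j$, and let $W=\{j:P_j<1/(2t)\}$. Column $p_W$ gives $|W|<2\gamma t$. For $j\notin W$, draw an assignment $\beta_j$ from the distribution conditioned on block $j$. Assign the other blocks arbitrarily. Column $p_{i,\sigma_i}$ gives
$$\sum_{j\notin W}\Pr(\beta_j\text{ conflicts with }\sigma_i)\le2t\sum_{j\notin W}P_j\Pr(\beta_j\text{ conflicts with }\sigma_i)<2\gamma t.$$

At most $6\gamma\Delta t^2$ clauses meet a block in $W$. Any other violated clause of class $i$ meets a block $j\notin W$ for which $\beta_j$ conflicts with $\sigma_i$, and distinct clauses of the class give distinct blocks. The expected number of violated clauses is therefore at most
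$$6\gamma\Delta t^2+9t\Delta\cdot2\gamma t=24\gamma\Delta t^2\le96\gamma\Delta N<\delta N.$$
This contradiction proves the claim.

Entries outside the block rows are at most $\eta$. The pair for the column in the claim thus gives $U(\lambda,\mu)\ge45-\eta\|\lambda\|_1$. The empty set gives $U(\lambda,\mu)\ge14\|\lambda\|_1$. Using the first bound when $\|\lambda\|_1\le4$, and the second otherwise, we obtain $z_C\ge45-\gamma/2$.

With $\varepsilon_0=\gamma/90$, an approximate solution distinguishes the two cases. The instance has size $L=2^{O(\sqrt N)}$ and is built in time $2^{O(\sqrt N)}$. The supposed algorithm would therefore distinguish them in time $2^{O(N^{1-\kappa/2})}$, contrary to (F5). □

## 6 Final Remark

Two questions about the composite dual remain. First, Lemma 3 assumes that $\mathcal X$ is finite. For unbounded $\mathcal X$, we do not know whether the CLSP lies in $\Pi_2^p$, or whether multipliers of polynomial size always suffice. Second, the set packing instances in Theorem 2 have constraints with more than two variables. It would be interesting to know whether the composite dual stays hard for the edge formulation of the independent set problem.

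## References

[1] S. Aaronson, R. Impagliazzo & D. Moshkovitz (2014) AM with multiple Merlins. In *Proc. 29th IEEE Conference on Computational Complexity*, pp. 44–55.

[2] I. Althöfer (1994) On sparse approximations to randomized strategies and convex combinations. *Lin. Alg. Appl.*, 199, 339–355.

[3] Y. Babichenko, C.H. Papadimitriou & A. Rubinstein (2016) Can almost everybody be almost happy? In *Proc. ITCS 2016*, pp. 1–9.

[4] A.L. Blum & R.L. Rivest (1992) Training a 3-node neural network is NP-complete. *Neural Networks*, 5, 117–127.

[5] E. Boros (1986) On the complexity of the surrogate dual of 0–1 programming. *Zeit. Oper. Res.*, 30, A145–A153.

[6] V. Chandru & M.A. Trick (1998) The search for optimal Lagrange multipliers. *J. Indian Inst. Sci.*, 78, 131–151.

[7] Y. Crama & J.B. Mazzola (1994) On the strength of relaxations of multidimensional knapsack problems. *INFOR*, 32, 219–225.

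[8] A. Deligkas, J. Fearnley & R. Savani (2016) Inapproximability results for approximate Nash equilibria. arXiv:1608.03574.

[9] I. Dinur (2007) The PCP theorem by gap amplification. *J. ACM*, 54, article 12.

[10] T. Dokka, A.N. Letchford & M.H. Mansoor (2021) On the complexity of surrogate and group relaxation for integer linear programs. *Oper. Res. Lett.*, 49, 530–534.

[11] T. Dokka, A.N. Letchford & M.H. Mansoor (2022) Revisiting surrogate relaxation for the multidimensional knapsack problem. *Oper. Res. Lett.*, 50, 674–678.

[12] F. Glover (1975) Surrogate constraint duality in mathematical programming. *Oper. Res.*, 23, 434–451.

[13] F. Glover & R. Woolsey (1972) Aggregating Diophantine equations. *Zeit. Oper. Res.*, 16, 1–10.

[14] H.J. Greenberg & W.P. Pierskalla (1970) Surrogate mathematical programming. *Oper. Res.*, 18, 924–939.

[15] M. Grötschel, L. Lovász & A. Schrijver (1988) *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

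[16] O.H. Ibarra & C.E. Kim (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22, 463–468.

[17] R. Impagliazzo, R. Paturi & F. Zane (2001) Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 512–530.

[18] N. Karmarkar & R.M. Karp (1982) An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proc. 23rd FOCS*, pp. 312–320.

[19] M.H. Karwan & R.L. Rardin (1980) Searchability of the composite and multiple surrogate dual functions. *Oper. Res.*, 28, 1251–1257.

[20] R.J. Lipton, E. Markakis & A. Mehta (2003) Playing large games using simple strategies. In *Proc. 4th ACM Conference on Electronic Commerce*, pp. 36–41.

[21] M.J. Magazine & M.-S. Chern (1984) A note on approximation schemes for multidimensional knapsack problems. *Math. Oper. Res.*, 9, 244–247.

[22] N. Megiddo (1988) On the complexity of polyhedral separability. *Discr. Comput. Geom.*, 3, 325–337.

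[23] B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi & F. Serrano (2022) On generalized surrogate duality in mixed-integer nonlinear programming. *Math. Program.*, 192, 89–118.

[24] A. Schrijver (1986) *Theory of Linear and Integer Programming*. Chichester: Wiley.

[25] L.J. Stockmeyer (1976) The polynomial-time hierarchy. *Theor. Comput. Sci.*, 3, 1–22.

[26] G.S. Tseitin (1983) On the complexity of derivation in propositional calculus. In J. Siekmann & G. Wrightson (eds.) *Automation of Reasoning 2*, pp. 466–483. Berlin: Springer.
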